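\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Asymptotic Upper Bound on Multiple $b$-Burst Deletion-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Kong, Yaakobi, and Duman recently gave an asymptotic upper bound on the size of $q$-ary codes of length $n$ that correct a fixed number $t$ of bursts of exactly $b$ deletions. We give a short proof of this bound over its whole parameter range, including burst lengths proportional to $n$. The proof splices together $t+1$ substrings of a codeword and applies Hoeffding's inequality to the channel outputs. It needs no linear programming, no canonical representation of subsequences, and no monotonicity of ball sizes. For fixed $t$ and $n\ge (t+2)b$, the same argument gives the bound $(1+o(1))\,t!\,q^{n-tb+t}/((q-1)(n-tb))^t$ as $n\to\infty$, uniformly in $q$ and $b$. This improves the earlier bound by a constant factor when $b$ is proportional to $n$.
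\end{abstract}

\section{Introduction}

In DNA-based storage and other systems that can lose synchronization, deleted symbols are often adjacent. This has led to the study of codes that correct bursts of deletions, and of how large such codes can be. The obstacle to a direct packing argument is that the number of possible outputs depends on the transmitted sequence.

In this paper, we revisit the general upper bound of Wang, Kong, Yaakobi, and Duman~\cite{WKYD26} for multiple bursts and prove it by a brief count. We begin with the known results and then describe ours.

\subsection{Previous Work and Relevant Results}

Let $\Sigma_q=\{0,1,\ldots,q-1\}$ with $q\ge2$, and let $n,t,b$ be positive integers with $n>tb$. The \emph{$(t,b)$-burst-deletion ball} $D_t^b(\bx)$ of $\bx\in\Sigma_q^n$ consists of the sequences that can be obtained by removing $t$ disjoint, possibly adjacent, intervals of $b$ coordinates from $\bx$. A \emph{$(t,b)$-burst-deletion-correcting code} is a subset of $\Sigma_q^n$ whose members have pairwise disjoint balls, and $M_q(n,(t,b))$ is the maximum size of such a code.

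Levenshtein~\cite{Lev66} treated binary codes with $b=1$ by setting aside the sequences with few runs and packing the balls of the remaining codewords. Kulkarni and Kiyavash~\cite{KK13} obtained non-asymptotic bounds from a linear program (LP); the two methods are compared for general channels in~\cite{CK14}. Bounds for a single burst appear in~\cite{Lev67,SWGY17,WTSGF24}, and a bound for two bursts in~\cite{YSYGE24}. Lan \emph{et al.}~\cite{LSYG25} computed the size of burst-insertion balls and deduced a bound for all $t$ and $b$. The main theorem of~\cite{WKYD26} is the following.

\begin{theorem}[{\cite[Theorem 2]{WKYD26}}]\label{thm:source}
Fix $q\ge2$ and $t\ge1$. If $b\mid n$ and $n\ge 2tb+(t-1)(b+1)$, then, as $n\to\infty$,
\begin{equation}\label{eq:source}
M_q(n,(t,b))\le \frac{t!\,q^{n-tb+t}}{(q-1)^t\left(n-2tb-\frac{(t-1)b}{q}\right)^t}\,(1+o(1)).
\end{equation}
\end{theorem}

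Here $b$ may grow with $n$. Two derivations are given in~\cite{WKYD26}, and both use the maximal compact representations of subsequences introduced there. The first shows, by a case analysis of these representations, that a burst deletion cannot increase $|D_t^b(\bx)|$. It then applies LP duality and estimates the resulting sum by expanding the entropy function. The second follows Levenshtein and sets aside $O(q^n/(n-b)^{qt})$ inputs \cite[Theorem 6 and Remark 2]{WKYD26}. That estimate is negligible in \eqref{eq:source} only when $b=O(\log n)$.

\subsection{Our Results}

We make two contributions, which Table~\ref{tab:bounds} compares with Theorem~\ref{thm:source}.
\begin{itemize}
\item First, we give a short proof of Theorem~\ref{thm:source} whose only external ingredient is Hoeffding's inequality. The proof gives a slightly stronger bound, for fixed $t$ and $n-(t+1)b\to\infty$, with no divisibility condition (Theorem~\ref{thm:main}).
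\item Second, for fixed $t$ and $n\ge(t+2)b$, we replace $n-2tb-(t-1)b/q$ in \eqref{eq:source} by $n-tb$ (Theorem~\ref{thm:sharp}). In this range, the LP used in~\cite{WKYD26} cannot give an asymptotically smaller bound.
\end{itemize}
We do not treat the separate results of~\cite{WKYD26} for fixed $n$ and large $q$.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Upper bounds on $M_q(n,(t,b))$ of the form $(1+o(1))\,t!\,q^{n-tb+t}/((q-1)L)^t$, with $t$ fixed and $n\to\infty$.}
\label{tab:bounds}
\begin{tabular}{ccc}
\hline
Parameter regime & $L$ & Reference\\ \hline
$q$ fixed, $b\mid n$, $n\ge2tb+(t-1)(b+1)$ & $n-2tb-(t-1)b/q$ & \cite{WKYD26}\\
any $q$, $n-(t+1)b\to\infty$ & $n-(t+1)b$ & Theorem~\ref{thm:main}\\
any $q$, $n\ge(t+2)b$ & $n-tb$ & Theorem~\ref{thm:sharp}\\ \hline
\end{tabular}
\end{table}

The idea is to look at the $t+1$ outputs obtained by deleting bursts only from the two ends of a codeword. We call them its \emph{windows}. Different codewords have no window in common, so few codewords have an atypical window. If all the windows of a codeword are typical, splicing them together produces enough distinct outputs.

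The split into typical and atypical codewords is Levenshtein's~\cite{Lev66}. Deleting at positions with $x_i\ne x_{i+b}$, and distinguishing two outputs at the first burst where they disagree, is the argument behind the ball estimates of~\cite{WKYD26}. Paying one codeword for each atypical output corresponds to the unit weights in \cite[Theorem 4]{WKYD26}. What we add is the use of windows. They carry typicality from the outputs back to the codeword, and so replace the monotonicity lemma and the representations on which it rests.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:balls} describes the splicing. The upper bounds are proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} closes with an open problem.

\section{Notations}\label{sec:notation}

We write $[i:j]=\{i,\ldots,j\}$ and $[j]=[1:j]$. Throughout,
$$
m\triangleq n-tb,\qquad N\triangleq m-b=n-(t+1)b,\qquad p\triangleq 1-\frac1q .
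$$
The \emph{windows} of $\bx\in\Sigma_q^n$ are
$$
\bw^{(j)}\triangleq(x_{jb+1},\ldots,x_{jb+m}),\qquad j\in[0:t].
$$
Each lies in $D_t^b(\bx)$: delete $j$ bursts from the front of $\bx$ and $t-j$ from the back. Consecutive windows are shifts of one another:
\begin{equation}\label{eq:shift}
w^{(j)}_a=w^{(j-1)}_{a+b}\qquad\text{for } j\in[t],\ a\in[N].
\end{equation}

We use Hoeffding's inequality~\cite{Hoe63} in the following form. If $S$ counts how many of $\ell$ independent events of probability $p$ occur, then for every $\varepsilon>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl(S\le(p-\varepsilon)\ell\bigr)\le e^{-2\varepsilon^2\ell}.
\end{equation}

\section{A Lower Bound on the Size of $(t,b)$-Burst-Deletion Balls}\label{sec:balls}

Deleting a burst amounts to switching from one window to the next. The switch can be located if the two windows differ at the position where it occurs.

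\begin{lemma}\label{lem:splice}
For every $\bx\in\Sigma_q^n$, the size of $D_t^b(\bx)$ is at least the number of tuples $1\le a_1<\cdots<a_t\le m$ such that
\begin{equation}\label{eq:visible}
w^{(j-1)}_{a_j}\ne w^{(j)}_{a_j}\qquad\text{for all } j\in[t].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given such a tuple, set $a_0=1$ and $a_{t+1}=m+1$, and delete from $\bx$ the disjoint intervals $[a_j+(j-1)b:a_j+jb-1]$, $j\in[t]$. The output agrees with $\bw^{(j)}$ on $[a_j:a_{j+1}-1]$ for each $j\in[0:t]$. Suppose that two tuples first differ in their $j$-th entries, say $a_j<a'_j$. At position $a_j$, the first output has the symbol $w^{(j)}_{a_j}$ and the second has $w^{(j-1)}_{a_j}$. By \eqref{eq:visible}, the outputs are distinct.
\end{IEEEproof}

\begin{example}
Let $q=3$, $t=b=2$, and $\bx=01210210$. The windows are $0121$, $2102$, and $0210$. The tuples satisfying \eqref{eq:visible} are $(1,2)$, $(1,3)$, $(1,4)$, and $(3,4)$. They give the outputs $2210$, $2110$, $2100$, and $0100$.
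\end{example}

\section{Bounds on $M_q(n,(t,b))$}\label{sec:bounds}

The first subsection completes the proof of Theorem~\ref{thm:source}. The second contains a refinement that this proof does not need.

\subsection{A Sphere-Packing Upper Bound}

\begin{theorem}\label{thm:main}
Fix $t\ge1$. As $n-(t+1)b\to\infty$, uniformly in $q\ge2$ and $b\ge1$,
$$
M_q(n,(t,b))\le\frac{t!\,q^{n-tb+t}}{(q-1)^t\,(n-(t+1)b)^t}\,(1+o(1)).
$$
\end{theorem}

We deduce this from a non-asymptotic inequality.

\begin{theorem}\label{thm:finite}
Let $K\ge t$ and $\ell\ge1$ be integers with $K\ell\le N$, and let $0<\varepsilon<p$. Then
\begin{equation}\label{eq:finite}
M_q(n,(t,b))\le q^m\left(\frac{1}{\binom Kt\bigl((p-\varepsilon)\ell\bigr)^t}+Ke^{-2\varepsilon^2\ell}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $K$ disjoint intervals of length $\ell$ in $[N]$, called \emph{blocks}. Call $\by\in\Sigma_q^m$ \emph{typical} if every block contains at least $(p-\varepsilon)\ell$ indices $a$ with $y_a\ne y_{a+b}$. For a uniformly random $\by$, the events $y_a\ne y_{a+b}$, $a\in[N]$, are independent and have probability $p$, because $y_{a+b}$ is uniform given all the symbols before it. By \eqref{eq:hoeffding} and a union bound, at most $Ke^{-2\varepsilon^2\ell}q^m$ sequences are atypical.

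Let $\cC\subseteq\Sigma_q^n$ be a $(t,b)$-burst-deletion-correcting code. Its balls are disjoint, so at most $Ke^{-2\varepsilon^2\ell}q^m$ codewords have an atypical window.

Let $\bx$ be any other codeword. For each $j\in[t]$, the window $\bw^{(j-1)}$ is typical, so by \eqref{eq:shift} it differs from $\bw^{(j)}$ in at least $(p-\varepsilon)\ell$ positions of every block. Choose $t$ blocks, and in the $j$-th of them from the left choose one such position $a_j$. Lemma~\ref{lem:splice} gives
$$
|D_t^b(\bx)|\ge\binom Kt\bigl((p-\varepsilon)\ell\bigr)^t .
$$
These balls are disjoint subsets of $\Sigma_q^m$, so the first term of \eqref{eq:finite} bounds the number of such codewords.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For large $N$, apply Theorem~\ref{thm:finite} with $K=\ell=\lfloor\sqrt N\rfloor$ and $\varepsilon=\ell^{-1/4}$. Then
$$
\binom Kt\bigl((p-\varepsilon)\ell\bigr)^t=\frac{(pN)^t}{t!}\,(1-o(1))
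\qquad\text{and}\qquad
Ke^{-2\varepsilon^2\ell}=\ell e^{-2\sqrt\ell}=o(N^{-t}).
$$
Hence $M_q(n,(t,b))\le(1+o(1))\,t!\,q^m/(pN)^t$, which is the claim. Since $1/2\le p<1$, the error terms are bounded in terms of $t$ and $N$ alone.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:source}]
If $t=1$ and $n=2b$, the denominator in \eqref{eq:source} vanishes and there is nothing to prove. Otherwise, the hypotheses give
$$
0<n-2tb-\frac{(t-1)b}{q}\le N
\qquad\text{and}\qquad n\ge(t+2)b.
$$
The last inequality follows from $n\ge2tb$ when $t\ge2$, and from $b\mid n$ and $n>2b$ when $t=1$. Thus $N\ge n/(t+2)\to\infty$, and Theorem~\ref{thm:main} implies \eqref{eq:source}.
\end{IEEEproof}

\begin{remark}
In~\cite{WKYD26}, the denominator of \eqref{eq:source} is derived from the quantity $pN-(t-1)b$. This quantity equals $p\bigl(n-2tb-\frac{(t-1)b}{q-1}\bigr)$, with $q-1$ in place of $q$. The difference is immaterial if $t=1$ or $b=o(n)$. The proof above shows that \eqref{eq:source} holds as stated in the other cases too.
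\end{remark}

\subsection{An Improved Bound for Long Bursts}

So far, we have switched windows only at positions in $[N]$. Reading \eqref{eq:shift} in the other direction makes the last $b$ positions available as well.

\begin{theorem}\label{thm:sharp}
Fix $t\ge1$. As $n\to\infty$, uniformly in $q\ge2$ and $1\le b\le n/(t+2)$,
\begin{equation}\label{eq:sharp}
M_q(n,(t,b))\le\frac{t!\,q^{n-tb+t}}{(q-1)^t\,(n-tb)^t}\,(1+o(1)).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Here $b\le N$ and $m\ge 2n/(t+2)\to\infty$. Put $\ell=\lfloor\sqrt m\rfloor$ and $\varepsilon=\ell^{-1/4}$. Now call $\by\in\Sigma_q^m$ typical if \emph{every} interval of length $\ell$ in $[N]$ contains at least $(p-\varepsilon)\ell$ indices $a$ with $y_a\ne y_{a+b}$. As before, at most $me^{-2\sqrt\ell}q^m=o(q^m/m^t)$ codewords have an atypical window.

Cut $[\ell^2]$ into $\ell$ blocks of length $\ell$, and discard the block containing both $b$ and $b+1$, if there is one. Consider a codeword whose windows are all typical, an index $j\in[t]$, and a remaining block $J$. By \eqref{eq:shift}, for $a\in J$,
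$$
\bigl(w^{(j-1)}_a,\,w^{(j)}_a\bigr)=
\begin{cases}
\bigl(w^{(j-1)}_a,\,w^{(j-1)}_{a+b}\bigr), & \text{if } J\subseteq[b],\\[0.5ex]
\bigl(w^{(j)}_{a-b},\,w^{(j)}_a\bigr), & \text{if } J\subseteq[b+1:m].
\end{cases}
$$
We have $J\subseteq[N]$ in the first case and $J-b\subseteq[N]$ in the second. In both cases, typicality shows that $\bw^{(j-1)}$ and $\bw^{(j)}$ differ in at least $(p-\varepsilon)\ell$ positions of $J$. By Lemma~\ref{lem:splice}, the ball of this codeword has size at least
$$
\binom{\ell-1}{t}\bigl((p-\varepsilon)\ell\bigr)^t=\frac{(pm)^t}{t!}\,(1-o(1)).
$$
Packing these balls in $\Sigma_q^m$ proves \eqref{eq:sharp}.
\end{IEEEproof}

\begin{remark}
The LP of~\cite{WKYD26} minimizes $\sum_{\by}f(\by)$ over functions $f\ge0$ on $\Sigma_q^m$ that sum to at least $1$ on every ball $D_t^b(\bx)$. By~\cite{LSYG25}, each $\by\in\Sigma_q^m$ lies in $D_t^b(\bx)$ for exactly
$$
\Delta=q^{t(b-1)}\sum_{i=0}^t\binom{m+t}{i}(q-1)^i
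$$
sequences $\bx$. Adding the $q^n$ constraints gives $\sum_{\by}f(\by)\ge q^n/\Delta$, which is asymptotic to the right-hand side of \eqref{eq:sharp}. Thus this LP cannot improve asymptotically on Theorem~\ref{thm:sharp}. For $t=b=2$, a value smaller by a factor of $q^2$ is stated in \cite[Corollary 2]{WKYD26}. Its derivation in Appendix~A there appears to omit a factor $q^2$ from the sum being estimated.
\end{remark}

\section{Conclusion and Further Research}\label{sec:conclusion}

For a fixed number of bursts, the asymptotic bound of~\cite{WKYD26} follows from two facts: few codewords have an atypical window, and typical windows can be spliced in many distinguishable ways.

The argument does not determine the order of $M_q(n,(t,b))$. For fixed $q$, $b$, and $t\ge2$, it forces redundancy at least $t\log_q n-O(1)$, while En Gad~\cite{EnGad26} showed that $(2t-1)\log_q n+O(\log\log n)$ is achievable. Narrowing this gap is a natural problem for further work.

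\end{document}
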